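# Pure Newton Interior Point Algorithms for All Symmetric and Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmieta and Alizadeh proved an $O(\sqrt r\log(1/\varepsilon))$ iteration bound for the whole Zhang family of directions on those symmetric cones of rank $r$ that come from associative algebras. They asked for a Jordan algebra proof that treats the pure Newton directions $XS+SX$ and $X^{1/2}SX^{1/2}$ and includes the octonion cone. We give such a proof. We then define the Zhang family on every homogeneous cone, self-dual or not, and prove the same bound there. The leading coefficient in the one-step estimate for this family drops from $7$ to $1/2$ for symmetric cones, which is best possible, and to less than $0.62$ for homogeneous cones. As in the earlier work, the iterates are feasible and lie in a narrow neighborhood of the central path.

## 1 Introduction

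Let $\mathcal K$ be a closed, pointed convex cone with nonempty interior $\mathcal K^+$ in an $n$-dimensional euclidean space $\mathcal E$, and let $\mathcal K^*$ be its dual. We study the problems

$$\text{(P)}\quad \min\{\langle c,x\rangle:\ \langle a_i,x\rangle=b_i,\ i=1,\dots,m,\ x\in\mathcal K\},$$

$$\text{(D)}\quad \max\Big\{b^Ty:\ \sum_i y_ia_i+s=c,\ s\in\mathcal K^*\Big\},$$

where the $a_i$ are linearly independent. The cone is *homogeneous* if its linear automorphisms act transitively on $\mathcal K^+$, and *symmetric* if it is also self-dual.

A primal-dual method linearizes some system of equations for the central path. In semidefinite programming, the system $XS+SX=2\mu I$ gives the direction of Alizadeh, Haeberly and Overton [AHO98]. Its scaled versions form the Zhang (or Monteiro–Zhang) family [Zha98]. The system $X^{1/2}SX^{1/2}=\mu I$ and its scaled versions give the Monteiro–Tsuchiya family [MT99].

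Schmieta and Alizadeh [SA98, SA01] extended Monteiro's analysis [Mon98] of the Zhang family to symmetric cones without an octonion factor. Their main theorem concerns a full Newton step with centering parameter $\sigma=1-\delta/\sqrt r$. Such a step leads from the neighborhood of radius $\gamma$ of the central path into that of radius $\Gamma$, provided

$$\frac{7(\gamma^2+\delta^2)}{1-\gamma}\le\sigma\Gamma,\qquad \frac{2\sqrt2\,\gamma}{1-\gamma}\le1. \tag{1}$$

The proof takes place in an associative algebra containing the Jordan algebra of the cone. They left open whether the two pure Newton methods above can be analyzed within the Jordan algebra, which would also cover the $3\times3$ hermitian octonion matrices.

We improve this theorem in three ways.

1. We answer the question for both families on all symmetric cones. The proof uses neither an associative representation nor the classification of Jordan algebras.
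2. We remove self-duality. On every homogeneous cone we construct a Zhang family of square bilinear systems for the central path, and prove the $O(\sqrt r\log(1/\varepsilon))$ bound for all its members.
3. For the Zhang family we replace (1) by a weaker condition with leading coefficient $1/2$ on symmetric cones and $\sqrt{3/8}$ on homogeneous cones. The value $1/2$ cannot be lowered, even for the $XS+SX$ direction on $2\times2$ matrices.

The closest earlier work is the following. Monteiro and Tsuchiya [MT00] treated the whole Zhang family on quadratic cones. The analyses of Nesterov and Todd [NT98] and Faybusovich [Fay97] apply to all symmetric cones, but to particular directions. The later paper [SA03] covers all symmetric cones for scalings that make the iterates commute, which in general excludes $XS+SX$. On homogeneous cones, Güler and Tunçel [GT98] showed that the optimal barrier parameter is the rank, and Chua [Chu09] obtained polynomial primal-dual algorithms from triangular scalings; see also [TV23]. For general cones, square-root bounds are known for directions built from barrier derivatives [NN94, SY15, PV25]. Thus the order $\sqrt r$ is not new. Our contribution is to prove it for the pure Newton families, for which, to our knowledge, no bound was known on the octonion cone, and for a Zhang family beyond symmetric cones.

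We replace the associative algebra by the Lie algebra of the automorphism group of the cone. The link between this Lie algebra and bilinear complementarity relations is known from [RNPA11, GT14]. Our main tool is an inequality for its elements with real eigenvalues, whose constant depends neither on the cone nor on the interior point.

Section 2 states this inequality. Section 3 defines the directions and derives the main theorem. Section 4 proves the inequality, first for Jordan algebras and then for homogeneous cones, and gives two examples. Section 5 concludes.

## 2 Definitions and Notation

We work in either of two settings. Each supplies an inner product, a point $e\in\mathcal K^+$, a rank $r$ and a barrier $F$.

**Setting (J).** Here $\mathcal E$ is a euclidean Jordan algebra of rank $r$ with identity $e$ and inner product $\operatorname{tr}(x\circ z)$. The cone $\mathcal K$ is its cone of squares, and $F=-\ln\det$. We write $L(a)x=a\circ x$ and $Q_a=2L(a)^2-L(a^2)$. Every symmetric cone arises in this way [FK94].

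**Setting (H).** Choose block sizes $n_1,\dots,n_r$ and subspaces $\mathcal V_{ji}\subseteq\mathbb R^{n_j\times n_i}$, $i<j$, such that

- (V1) $UU^T$ is a multiple of the identity for $U\in\mathcal V_{ji}$;
- (V2) $UV^T\in\mathcal V_{lj}$ for $U\in\mathcal V_{li}$, $V\in\mathcal V_{ji}$, $i<j<l$;
- (V3) $UV\in\mathcal V_{li}$ for $U\in\mathcal V_{lj}$, $V\in\mathcal V_{ji}$, $i<j<l$.

Let $\mathcal T$ be the algebra of lower block triangular matrices $T$ with $T_{ii}=t_iI$ and $T_{ji}\in\mathcal V_{ji}$. Let $\mathcal T^+$ be the group of those with all $t_i>0$. Put $\mathcal E=\{T+T^T:T\in\mathcal T\}$, and let $\mathcal K$ consist of the positive semidefinite matrices in $\mathcal E$.

**Proposition 1** ([Ish06], [GI14, §3.2]). *The group $\mathcal T^+$ acts simply transitively on $\mathcal K^+$ by $x\mapsto TxT^T$. Every homogeneous cone of rank $r$ is linearly isomorphic to such a cone $\mathcal K$.*

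We call the maps $x\mapsto TxT^T$ *triangular automorphisms*. Writing $x_{ii}=x_iI$, we take $e=I$ and

$$\langle x,z\rangle=\sum_i x_iz_i+2\sum_{i<j}\frac{\operatorname{Tr}(x_{ji}z_{ji}^T)}{n_j},\qquad F(TT^T)=-\sum_i\ln t_i^2 .$$

This choice of inner product only fixes the identification of $\mathcal E$ with its dual space. By (V1),

$$\|x\|^2=\sum_{i,j}\|x_{ij}\|_2^2, \tag{2}$$

where $\|\cdot\|_2$ is the spectral norm. If $TT^T=e+h$, then $t_j^2=1+h_j-\sum_{i<j}\|h_{ji}\|_2^2+O(\|h\|^3)$. Hence $F'(e)=-e$ and $F''(e)=I$, as in setting (J).

In both settings $F$ is a logarithmically homogeneous self-concordant barrier with parameter $r$ [GT98]. Define

$$x^\sharp=-F'(x),\quad H_x=F''(x),\quad \|h\|_x=\langle h,H_xh\rangle^{1/2},\quad \|k\|_x^*=\langle k,H_x^{-1}k\rangle^{1/2}.$$

We use the following standard facts about such barriers [NN94]. First, $H_xx=x^\sharp$ and $\langle x,x^\sharp\rangle=r$. Second, if $t=\|h\|_x<1$, then $x+h\in\mathcal K^+$ and

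$$\|u\|_{x+h}\le\frac{\|u\|_x}{1-t},\qquad \|u\|^*_{x+h}\le\frac{\|u\|^*_x}{1-t},\qquad \|x^\sharp-(x+h)^\sharp-H_xh\|_x^*\le\frac{t^2}{1-t}. \tag{3}$$

Third,

$$\|s-\tau x^\sharp\|_x^*<\tau\quad\Longrightarrow\quad s\in\operatorname{int}\mathcal K^*. \tag{4}$$

Let $G$ be the identity component of the automorphism group of $\mathcal K$. It is transitive on $\mathcal K^+$, and its Lie algebra is

$$\mathfrak g=\{A:\ \exp(tA)\mathcal K=\mathcal K\text{ for all }t\in\mathbb R\}.$$

We write $A^*$ for the adjoint of $A$ and put $\chi(A)=\langle Ae,e\rangle$. For $w\in\mathcal K^+$ define

$$\mathfrak k_w=\{D\in\mathfrak g: Dw=0\},\qquad \mathcal P_w=\{A\in\mathfrak g:\ \operatorname{Tr}(AD)=0\text{ for all }D\in\mathfrak k_w\}.$$

**Definition 1.** A subspace of $\mathfrak g$ is *admissible* if it has dimension $n$ and each of its elements has only real eigenvalues.

Throughout, $\kappa=\sqrt{3/2}$. We put $\kappa_0=1$ in setting (J) and $\kappa_0=\kappa$ in setting (H).

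**Proposition 2.** *The following hold in both settings.*

*(a) For $g\in G$, the difference $F(gx)-F(x)$ does not depend on $x$.*

*(b) If $A\in\mathfrak g$ has only real eigenvalues, then for all $x\in\mathcal K^+$ and $h,k\in\mathcal E$,*

$$|\langle Ah,k\rangle|\le\kappa\,\|Ax\|_x\,\|h\|_x\,\|k\|_x^*. \tag{5}$$

*If $\langle h,k\rangle=0$, then $\kappa$ may be replaced by $\kappa_0$.*

*(c) Every $\mathcal P_w$ is admissible.*

The proof is in section 4. Differentiating (a) gives, for $g\in G$,

$$(gx)^\sharp=(g^*)^{-1}x^\sharp,\qquad \|gh\|_{gx}=\|h\|_x,\qquad \|(g^*)^{-1}k\|^*_{gx}=\|k\|_x^*. \tag{6}$$

Taking $g=\exp(tA)$ in (a) and differentiating first in $t$ and then in $x$ gives, for $A\in\mathfrak g$,

$$\langle Ax,x^\sharp\rangle=\chi(A),\qquad A^*x^\sharp=H_xAx. \tag{7}$$

## 3 The Zhang family and Newton's method on homogeneous cones

The central path consists of the feasible triples $(x,s,y)$ with $s=\tau x^\sharp$, $\tau>0$. For $x\in\mathcal K^+$ and $s\in\mathcal E$ put

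$$\mu=\langle x,s\rangle/r,\qquad \psi=s-\mu x^\sharp,\qquad d(x,s)=\|\psi\|_x^*.$$

Let $\mathcal N(\gamma)$ be the set of strictly feasible triples with $d(x,s)\le\gamma\mu$. In setting (J) we have $d(x,s)=\|Q_{x^{1/2}}s-\mu e\|$. So $\mathcal N(\gamma)$ is the neighborhood of [SA98], with the normalizations chosen in section 4 there.

At a feasible point, every Newton direction satisfies

$$\langle a_i,\Delta x\rangle=0\quad(i=1,\dots,m),\qquad \sum_i\Delta y_ia_i+\Delta s=0, \tag{8}$$

and hence $\langle\Delta x,\Delta s\rangle=0$. We complete this system in two ways.

**Bilinear directions.** Let $\mathcal P$ be admissible and $x\in\mathcal K^+$. By (5), the map $A\mapsto Ax$ from $\mathcal P$ to $\mathcal E$ is injective, hence bijective. By (7), the condition $s=\tau x^\sharp$ is therefore equivalent to

$$\langle Ax,s\rangle=\tau\chi(A)\qquad(A\in\mathcal P). \tag{9}$$

In a basis of $\mathcal P$, these are $n$ bilinear equations with constant coefficients. Newton's method with target $\tau=\sigma\mu$ gives

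$$\langle A\Delta x,s\rangle+\langle Ax,\Delta s\rangle=\sigma\mu\chi(A)-\langle Ax,s\rangle\qquad(A\in\mathcal P). \tag{10}$$

The *Zhang family* of $\mathcal K$ consists of the directions (8), (10) with $\mathcal P=\mathcal P_w$, $w\in\mathcal K^+$. Section 4.1 shows that on symmetric cones this is the usual family.

**Factor directions.** Let $g:\mathcal K^+\to G$ be smooth with $g(x)e=x$, and put $A_{x,h}=g'(x)[h]\,g(x)^{-1}$. Then $A_{x,h}\in\mathfrak g$ and $A_{x,h}x=h$. We call $g$ an *admissible factor* if every $A_{x,h}$ has only real eigenvalues.

By (6), the condition $s=\tau x^\sharp$ is equivalent to $g(x)^*s=\tau e$. The Newton equation for this system, multiplied by $(g(x)^*)^{-1}$, is

$$A_{x,\Delta x}^*s+\Delta s=\sigma\mu x^\sharp-s. \tag{11}$$

A *factor direction* is a solution of (8), (11) for an admissible factor. Section 4.1 shows that the Monteiro–Tsuchiya directions are of this kind.

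### 3.1 Analysis of one step

Fix $(x,s,y)\in\mathcal N(\gamma)$ with $\kappa\gamma<1$, and fix $\sigma\in[0,1]$. Put

$$\rho=\frac{\sqrt{\gamma^2+(1-\sigma)^2r}}{1-\kappa\gamma}.$$

**Lemma 1.** *Each of (10) and (11) is equivalent to an equation*

$$\mu H_x\Delta x+\Delta s+R\Delta x=(\sigma-1)\mu x^\sharp-\psi, \tag{12}$$

*where $R$ is linear, $\|Rh\|_x^*\le\kappa\gamma\mu\|h\|_x$ and $\langle x,Rh\rangle=\langle h,\psi\rangle$.*

**Proof:** For (10), define $R$ by $\langle Ax,Rh\rangle=\langle Ah,\psi\rangle$ for all $A\in\mathcal P$. By (7),

$$\langle A\Delta x,s\rangle=\langle Ax,\ \mu H_x\Delta x+R\Delta x\rangle,$$

and the right side of (10) equals $\langle Ax,\sigma\mu x^\sharp-s\rangle$. This gives (12), and (5) gives the bound on $R$. Now take $A\in\mathcal P$ with $Ax=x$. The operator $A-I\in\mathfrak g$ has real eigenvalues and annihilates $x$, so $A=I$ by (5). Hence $\langle x,Rh\rangle=\langle h,\psi\rangle$.

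For (11), put $Rh=A_{x,h}^*\psi$. By (7), $A_{x,h}^*s=\mu H_xh+Rh$, which gives (12). The other two claims follow from (5) and $A_{x,h}x=h$. ∎

**Lemma 2.** *The system (8), (12) has a unique solution. The numbers $\delta_x=\|\Delta x\|_x$ and $\delta_s=\|\Delta s\|_x^*/\mu$ satisfy $\delta_x^2+\delta_s^2\le\rho^2$.*

**Proof:** Since $\langle\Delta x,\Delta s\rangle=0$, we have $\|\mu H_x\Delta x+\Delta s\|_x^*=\mu\sqrt{\delta_x^2+\delta_s^2}$. Since $\langle x,\psi\rangle=0$, the two terms on the right of (12) are orthogonal in the dual local inner product. Therefore

$$\sqrt{\delta_x^2+\delta_s^2}\le\sqrt{\gamma^2+(1-\sigma)^2r}+\kappa\gamma\delta_x,$$

which implies the bound. With a zero right side, the same argument gives $\Delta x=\Delta s=0$, and then $\Delta y=0$. The system is square, so it is nonsingular. ∎

Write $x(\alpha)=x+\alpha\Delta x$, and define $s(\alpha)$ and $y(\alpha)$ similarly. Put $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$.

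**Lemma 3.** *For both kinds of direction, $\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu$. If $\alpha\in[0,1]$ and $t=\alpha\rho<1$, then $x(\alpha)\in\mathcal K^+$ and*

$$d(x(\alpha),s(\alpha))\le\frac{(1-\alpha)\gamma+\big(\kappa\gamma+\alpha(1-\sigma)\big)t}{1-t}\,\mu+\frac{t^2}{(1-t)^2}\,\mu(\alpha). \tag{13}$$

**Proof:** The inner product of (12) with $x$ reads $\langle\Delta x,s\rangle+\langle x,\Delta s\rangle=(\sigma-1)r\mu$. This gives $\mu(\alpha)$. Eliminating $\Delta s$ by (12), we obtain

$$\begin{aligned}s(\alpha)-\mu(\alpha)x(\alpha)^\sharp={}&(1-\alpha)\psi-\alpha R\Delta x-(\mu-\mu(\alpha))\,\alpha H_x\Delta x\\&+\mu(\alpha)\big[x^\sharp-x(\alpha)^\sharp-\alpha H_x\Delta x\big].\end{aligned}$$

By Lemmas 1 and 2 and by (3), the four terms have $\|\cdot\|_x^*$-norms at most

$$(1-\alpha)\gamma\mu,\qquad \kappa\gamma\mu t,\qquad \alpha(1-\sigma)\mu t,\qquad \mu(\alpha)\frac{t^2}{1-t}.$$

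Passing to the dual norm at $x(\alpha)$ costs a factor of at most $1/(1-t)$. ∎

For bilinear directions the residual of a full step is known exactly. Since (5) holds at every interior point, we can apply it at the new iterate $(\hat x,\hat s,\hat y)=(x(1),s(1),y(1))$.

**Lemma 4.** *For a bilinear direction with $\rho<1$,*

$$d(\hat x,\hat s)\le\frac{\kappa_0}{2}\Big(\frac{\rho}{1-\rho}\Big)^2\mu .$$

**Proof:** Lemma 3 gives $\hat x\in\mathcal K^+$ and $\mu(1)=\sigma\mu$. By (7) at $\hat x$ and by (10), every $A\in\mathcal P$ satisfies

$$\langle A\hat x,\ \hat s-\sigma\mu\hat x^\sharp\rangle=\langle A\hat x,\hat s\rangle-\sigma\mu\chi(A)=\langle A\Delta x,\Delta s\rangle. \tag{14}$$

Because $\langle\Delta x,\Delta s\rangle=0$, Proposition 2(b) bounds the last expression by $\kappa_0\|A\hat x\|_{\hat x}\|\Delta x\|_{\hat x}\|\Delta s\|^*_{\hat x}$. The vector $A\hat x$ ranges over all of $\mathcal E$. So by (3),

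$$d(\hat x,\hat s)\le\kappa_0\|\Delta x\|_{\hat x}\|\Delta s\|^*_{\hat x}\le\frac{\kappa_0\,\mu\,\delta_x\delta_s}{(1-\delta_x)^2}.$$

Lemma 2 gives $\delta_x\delta_s\le\rho^2/2$ and $\delta_x\le\rho$. ∎

**Theorem 1.** *Let $\mathcal K$ be any symmetric cone in setting (J) or any homogeneous cone in setting (H). Let $\gamma,\Gamma\in(0,1)$ and $\delta\ge0$ satisfy $\kappa\gamma+\sqrt{\gamma^2+\delta^2}<1$, and put*

$$\sigma=1-\frac{\delta}{\sqrt r},\qquad \eta=\frac{\sqrt{\gamma^2+\delta^2}}{1-\kappa\gamma-\sqrt{\gamma^2+\delta^2}}.$$

*At every $(x,s,y)\in\mathcal N(\gamma)$, each admissible subspace and each admissible factor determines a unique direction. Suppose that*

$$\tfrac12\kappa_0\,\eta^2\le\sigma\Gamma\qquad\text{for a bilinear direction,} \tag{15}$$

$$(\kappa\gamma+1-\sigma)\eta+\sigma\eta^2\le\sigma\Gamma\qquad\text{for a factor direction.} \tag{16}$$

*Then*

*(a) $(\hat x,\hat s,\hat y)\in\mathcal N(\Gamma)$;*

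*(b) $\langle\hat x,\hat s\rangle=(1-\delta/\sqrt r)\langle x,s\rangle$.*

**Proof:** The assumptions give $\sigma>0$, $\rho<1$ and $\eta=\rho/(1-\rho)$. Lemma 2 gives existence and uniqueness. Lemma 3 gives (b) and $\hat x\in\mathcal K^+$. Lemma 4 in the bilinear case, and (13) with $\alpha=1$ in the factor case, give $d(\hat x,\hat s)\le\Gamma\sigma\mu$. Since $\Gamma<1$, (4) shows that $\hat s\in\operatorname{int}\mathcal K^*$. The linear constraints are preserved by (8). ∎

**Remark 1.** Condition (1) implies our hypotheses for bilinear directions. Indeed, it forces $\gamma<0.262$ and $\sqrt{\gamma^2+\delta^2}<0.378$. The denominator of $\eta$ then exceeds $0.3$, so $\frac12\kappa\eta^2\le7(\gamma^2+\delta^2)$. When $\Gamma=\gamma$, condition (1) also forces $7\delta^2\le\gamma-8\gamma^2\le1/32$, and thus $\delta<1/14$. The next result allows $\delta=1/5$.

**Corollary 1.** *On every homogeneous cone of rank $r$, each of the following methods reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt r\log(1/\varepsilon))$ iterations. The admissible subspace or factor may be chosen anew at every step.*

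*(a) The short-step method started in $\mathcal N(1/10)$, with $\delta=1/5$ for bilinear directions and $\delta=1/10$ for factor directions.*

*(b) The predictor-corrector method of [MTY93] started in $\mathcal N(1/20)$, with outer neighborhood $\mathcal N(1/10)$.*

**Proof:** (a) Take $\gamma=\Gamma=1/10$. For $\delta=1/5$ we have $\eta<0.342$, so the left side of (15) is below $0.072$, while $\sigma\Gamma\ge0.08$. For $\delta=1/10$ we have $\eta<0.193$, so the left side of (16) is below $0.081$, while $\sigma\Gamma\ge0.09$.

(b) In the predictor step $\sigma=0$ and $\gamma=1/20$, so $\rho\le1.07\sqrt r$. For $0\le\alpha\le1/(10\sqrt r)$ we have $t\le0.107$, and (13) gives

$$\frac{d(x(\alpha),s(\alpha))}{\mu(\alpha)}\le\frac{0.05+0.162\cdot0.107/0.9}{0.893}+\Big(\frac{0.107}{0.893}\Big)^2<0.1 .$$

By (4) these points lie in $\mathcal N(1/10)$. Hence the predictor step has length at least $1/(10\sqrt r)$.

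In the corrector step $\sigma=\alpha=1$ and $\gamma=1/10$, so $\rho/(1-\rho)<0.129$. The gap is unchanged, and (13) gives $d(\hat x,\hat s)<0.033\mu$. The iterate therefore returns to $\mathcal N(1/20)$. ∎

## 4 Application to symmetric and homogeneous cones

We now prove Proposition 2. Once part (a) is established in a setting, (6) has two consequences there.

First, assertion (b) is unchanged by the substitution

$$(A,x,h,k)\mapsto\big(gAg^{-1},\,gx,\,gh,\,(g^*)^{-1}k\big),\qquad g\in G. \tag{17}$$

Second, the stabilizer $G_e$ of $e$ is a closed group of orthogonal maps. So it is compact, and $\mathfrak k_e$ consists of skew-adjoint operators. The form $\operatorname{Tr}(AB)$ is then negative definite on $\mathfrak k_e$, which gives $\mathfrak g=\mathfrak k_e\oplus\mathcal P_e$ and $\dim\mathcal P_e=n$. Since $\mathcal P_{ge}=g\mathcal P_eg^{-1}$, part (c) reduces to showing that the elements of $\mathcal P_e$ have real eigenvalues.

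### 4.1 Euclidean Jordan algebras

We use the following facts from [FK94, Chapters II–IV].

- For $g\in G$, $\det(gx)=\det(ge)\det x$.
- Each $A\in\mathfrak g$ equals $L(a)+D$, where $a=Ae$ and $D$ is a derivation.
- The operators $L(a)$ are self-adjoint and derivations are skew-adjoint. Both preserve each simple ideal.
- Every commutator $[L(h),L(k)]$ is a derivation.

The first fact is Proposition 2(a). The next two show that $\mathcal P_e=\{L(a):a\in\mathcal E\}$, which proves (c). By (17), it suffices to prove (b) at $x=e$.

The idea of comparing symmetric and skew parts through the trace of a square comes from the matrix analysis in [Mon98]. The last estimate in the proof below is the one used for linear programming in [MTY93].

**Lemma 5.** *If $A=L(a)+D$ has only real eigenvalues, then $|\langle Ah,k\rangle|\le\kappa\|a\|\|h\|\|k\|$. If also $\langle h,k\rangle=0$, then $|\langle Ah,k\rangle|\le\|a\|\|h\|\|k\|$.*

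**Proof:** Take a spectral decomposition $h=\sum\lambda_ie_i$ and the corresponding Peirce decomposition $k=\sum k_ie_i+\sum_{i<j}k_{ij}$. Define $u,v\ge0$ by

$$\begin{aligned}u^2&=\|h\circ k\|^2=\sum_i\lambda_i^2k_i^2+\tfrac14\sum_{i<j}(\lambda_i+\lambda_j)^2\|k_{ij}\|^2,\\ v^2&=\langle h^2,k^2\rangle-\|h\circ k\|^2=\tfrac14\sum_{i<j}(\lambda_i-\lambda_j)^2\|k_{ij}\|^2.\end{aligned} \tag{18}$$

We claim that

$$|\langle Dh,k\rangle|\le\|a\|\,v. \tag{19}$$

The quantities $\langle Dh,k\rangle$, $\|a\|^2$ and $v^2$ are additive over the simple ideals. By the Cauchy–Schwarz inequality, it suffices to prove (19) in a simple algebra.

Let $\ell$ be the common dimension of its off-diagonal Peirce spaces, with $\ell=0$ in rank one. Put $\nu=1+\ell(r-2)/4>0$. If $z$ has eigenvalues $\zeta_i$, then

$$\operatorname{Tr}L(z)^2=\sum_i\zeta_i^2+\frac\ell4\sum_{i<j}(\zeta_i+\zeta_j)^2=\nu\|z\|^2+\frac\ell4(\operatorname{tr}z)^2. \tag{20}$$

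Put $a_0=a-(\operatorname{tr}a/r)e$. The operator $L(a_0)+D$ differs from $A$ by a scalar, so it has real eigenvalues. Thus

$$0\le\operatorname{Tr}(L(a_0)+D)^2=\nu\|a_0\|^2-\operatorname{Tr}(DD^*),$$

and $\operatorname{Tr}(DD^*)\le\nu\|a\|^2$.

Let $M=[L(h),L(k)]$. Any derivation $D'$ satisfies $[D',L(h)]=L(D'h)$ and $\operatorname{tr}(D'h)=0$. Polarizing (20) therefore gives

$$\operatorname{Tr}(D'M)=\operatorname{Tr}\big(L(D'h)L(k)\big)=\nu\langle D'h,k\rangle .$$

With $D'=M$ this yields $\operatorname{Tr}(MM^*)=-\nu\langle Mh,k\rangle=\nu v^2$. With $D'=D$ it yields

$$\nu|\langle Dh,k\rangle|\le\sqrt{\operatorname{Tr}(DD^*)\operatorname{Tr}(MM^*)}\le\nu\|a\|v .$$

This proves (19).

Return to the general algebra. Since $\langle L(a)h,k\rangle=\langle a,h\circ k\rangle$, we now have $|\langle Ah,k\rangle|\le\|a\|(u+v)$. By (18),

$$u^2+2v^2\le\sum_i\lambda_i^2k_i^2+\sum_{i<j}(\lambda_i^2+\lambda_j^2)\|k_{ij}\|^2\le\|h\|^2\|k\|^2 .$$

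Together with $(u+v)^2\le\frac32(u^2+2v^2)$, this proves the first assertion.

If $\langle h,k\rangle=\sum\lambda_ik_i=0$, the positive and the negative terms of this sum have equal total size. Hence

$$\sum_i\lambda_i^2k_i^2\le\tfrac12\Big(\sum_i|\lambda_ik_i|\Big)^2\le\tfrac12\|h\|^2\sum_ik_i^2 .$$

Now (18) gives $(u+v)^2\le2(u^2+v^2)\le\|h\|^2\|k\|^2$. ∎

This proves Proposition 2 in setting (J). It remains to identify the directions.

*The Zhang family.* Let $p\in\mathcal K^+$ and $w=p^{-2}$. Then $\mathcal P_w$ consists of the operators $A=Q_p^{-1}L(a)Q_p$, and (7) at $x=w$ gives $\chi(A)=\operatorname{tr}a$. So (9) becomes

$$(Q_px)\circ(Q_p^{-1}s)=\tau e .$$

For matrices this is $\frac12(PXSP^{-1}+P^{-1}SXP)=\tau I$, which defines the usual Zhang family. The choice $p=e$ gives the $XS+SX$ direction.

*The Monteiro–Tsuchiya family.* The operator $g(x)=Q_{x^{1/2}}\in G$ is self-adjoint and positive definite. Hence $A_{x,h}$ is similar to the self-adjoint operator $g(x)^{-1/2}g'(x)[h]\,g(x)^{-1/2}$, and $g$ is an admissible factor. Its equation is $Q_{x^{1/2}}s=\tau e$, which for matrices reads $X^{1/2}SX^{1/2}=\tau I$.

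The factors $x\mapsto Q_p^{-1}g(Q_px)$ are also admissible, since their operators $A_{x,h}$ are conjugates of those of $g$. They give the scaled members of the family. The equation $Q_{s^{1/2}}x=\tau e$ is covered by exchanging (P) and (D), because

$$d(x,s)^2=2\|x\circ s\|^2-\langle x^2,s^2\rangle-r\mu^2$$

is symmetric in $x$ and $s$.

Corollary 1 therefore applies to both pure Newton methods on every euclidean Jordan algebra, including those with octonion factors. This answers the question of [SA98].

### 4.2 Homogeneous cones

We turn to setting (H). Let $e_i\in\mathcal E$ have the identity in diagonal block $i$ and zeros elsewhere. For $T\in\mathcal T$ put $A_Tx=Tx+xT^T$.

The operators $A_T$ form a solvable subalgebra $\mathfrak t\subseteq\mathfrak g$, which is normalized by the triangular automorphisms. The eigenvalues of $A_T$ are among the real numbers $t_i+t_j$. The map $T\mapsto A_Te=T+T^T$ is a bijection onto $\mathcal E$. So $\mathfrak t$ is admissible, and $\mathfrak g=\mathfrak t\oplus\mathfrak k_e$.

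**Lemma 6.** *Proposition 2(a) holds in setting (H).*

**Proof:** Let $A\in\mathfrak g$. If $x\in\mathcal K$ and $s\in\mathcal K^*$ are orthogonal, the nonnegative function $\langle\exp(tA)x,s\rangle$ vanishes at $t=0$. Hence $\langle Ax,s\rangle=0$. We use this to show that

$$\langle Ah,e\rangle=\langle Ae,h\rangle\qquad(h\in\mathcal E). \tag{21}$$

The $e_i$ lie in $\mathcal K\cap\mathcal K^*$, so $\langle Ae_i,e_j\rangle=0$ for $i\ne j$. This proves (21) for $h=e_i$.

Next let $h$ be supported on the blocks $(j,i)$ and $(i,j)$, where $i<j$ and $\|h_{ji}\|_2=1$. For real $t$ put

$$x_t=e_i+th+t^2e_j,\qquad s_t=t^2e_i-th+e_j .$$

Then $x_t\in\mathcal K$ and $\langle x_t,s_t\rangle=0$. Also $s_t\in\mathcal K^*$, because every $z\in\mathcal K$ satisfies $|\langle z,h\rangle|\le2\|z_{ji}\|_2\le2\sqrt{z_iz_j}$. The coefficients of $t$ and $t^3$ in the identity $\langle Ax_t,s_t\rangle=0$ give

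$$\langle Ah,e_j\rangle=\langle Ae_i,h\rangle,\qquad\langle Ah,e_i\rangle=\langle Ae_j,h\rangle .$$

For $l\notin\{i,j\}$, the orthogonal pairs $(x_t,e_l)$ and $(e_l,s_t)$ give $\langle Ah,e_l\rangle=0=\langle Ae_l,h\rangle$. Adding these equations proves (21) for this $h$, and linearity proves it in general.

By (21), the function $\phi_A(x)=\langle F'(x),Ax\rangle$ has zero derivative at $e$. For a triangular automorphism $g$, the definition of $F$ shows that $F(gx)-F(x)$ is constant. Hence $\phi_A(gx)=\phi_{g^{-1}Ag}(x)$, and the derivative of $\phi_A$ vanishes at $ge$ as well. Thus $\phi_A$ is constant on $\mathcal K^+$, and $F(\exp(tA)x)=F(x)-t\chi(A)$. The exponentials generate $G$. ∎

The next lemma is a case of the conjugacy theorem of Vinberg [Vin61] and Mostow [Mos61]. We include the short fixed point argument.

**Lemma 7.** *If $A\in\mathfrak g$ has only real eigenvalues, then $g^{-1}Ag\in\mathfrak t$ for some $g\in G$.*

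**Proof:** By Proposition 1, each element of $G$ is an element of $G_e$ times a triangular automorphism. Hence $\mathcal O=\{g\mathfrak tg^{-1}:g\in G\}$ is a compact set of $n$-dimensional subspaces of $\mathfrak g$. Regard these subspaces as lines in $\bigwedge^n\mathfrak g$, and let $\omega$ span the line of $\mathfrak t$.

The subspace $\exp(tA)\,\mathfrak t\exp(-tA)$ corresponds to $\exp(t\hat A)\omega$, where $\hat A$ is induced by $[A,\cdot\,]$. The eigenvalues of $\hat A$ are sums of differences of eigenvalues of $A$, so they are real. Thus $\exp(t\hat A)\omega$ is a finite sum of terms $t^j\exp(\lambda t)\omega_{\lambda j}$ with real $\lambda$.

One term dominates as $t\to\infty$, so the line converges. Its limit is some $g\mathfrak tg^{-1}\in\mathcal O$, and the limit of a trajectory is fixed by the flow. Therefore $A'=g^{-1}Ag$ satisfies $[A',\mathfrak t]\subseteq\mathfrak t$.

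Choose $B\in\mathfrak t$ with $Be=A'e$. The algebra $\mathfrak t+\mathbb RA'$ is solvable. By Lie's theorem, $A'$ and $B$ are simultaneously triangularizable over $\mathbb C$, so $A'-B$ has real eigenvalues. But $A'-B\in\mathfrak k_e$ is skew-adjoint. Hence $A'=B$. ∎

**Lemma 8.** *Proposition 2(b) holds in setting (H).*

**Proof:** By Lemma 7 and (17) we may assume $A\in\mathfrak t$. Applying (17) again with a triangular automorphism, we may assume in addition that $x=e$. Write $A=A_T$.

For a block matrix $M$, let $|M|$ be the real $r\times r$ matrix with entries $\|M_{ij}\|_2$. Entry by entry,

$$|Th+hT^T|\le|T|\,|h|+|h|\,|T|^T,\qquad |T+T^T|=|T|+|T|^T .$$

The map $Y\mapsto|T|Y+Y|T|^T$ belongs to the Lie algebra of the cone of real positive semidefinite $r\times r$ matrices. It has real eigenvalues because $|T|$ is triangular. Lemma 5 for that cone, together with (2), gives

$$\|A_Th\|\le\big\||T||h|+|h||T|^T\big\|_F\le\kappa\,\big\||T|+|T|^T\big\|_F\,\big\||h|\big\|_F=\kappa\|A_Te\|\,\|h\| .$$

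Since $\kappa_0=\kappa$ in this setting, both assertions of (b) follow. ∎

The splitting of $\mathfrak g$ in the next proof is a form of the reductive and nilpotent decomposition studied by Vinberg [Vin65]. We derive what we need directly.

**Lemma 9.** *Proposition 2(c) holds in setting (H).*

**Proof:** Let $\mathfrak l=\{B\in\mathfrak g:B^*\in\mathfrak g\}$. This subalgebra contains $\mathfrak k_e$. It also contains every $A_T$ with $T$ block diagonal, since these operators are self-adjoint. The trace form is nondegenerate on $\mathfrak l$, because $\operatorname{Tr}(BB^*)>0$ for $B\neq0$. Let $\mathfrak n$ be the orthogonal complement of $\mathfrak l$ in $\mathfrak g$ for this form. Then

$$\mathfrak g=\mathfrak l\oplus\mathfrak n,\qquad[\mathfrak l,\mathfrak n]\subseteq\mathfrak n .$$

Let $Z=A_{T_0}\in\mathfrak l$ with $T_0=\sum_i i\,e_i$. Its eigenvalues lie in $\{2,\dots,2r\}$. Since $\mathfrak g=\mathfrak t\oplus\mathfrak k_e$, the quotient $\mathfrak g/\mathfrak l$ is spanned by the classes of those $A_T$ for which $T$ is supported on one block $(j,i)$ with $j>i$. These satisfy $[Z,A_T]=(j-i)A_T$. So $[Z,\cdot\,]$ is diagonalizable on $\mathfrak n\cong\mathfrak g/\mathfrak l$, with positive integer eigenvalues.

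Consequently each element of $\mathfrak n$ maps an eigenspace of $Z$ into the sum of the eigenspaces with larger eigenvalues. Any product of $2r$ elements of $\mathfrak n$ is therefore zero. Put $\mathcal E_0=\mathcal E$ and $\mathcal E_{i+1}=\operatorname{span}(\mathfrak n\,\mathcal E_i)$. This chain decreases to $\{0\}$, and $\mathfrak l$ preserves it because $[\mathfrak l,\mathfrak n]\subseteq\mathfrak n$. The elements of $\mathfrak n$ act as zero on its successive quotients. Hence $B+N$ has the same eigenvalues as $B$ whenever $B\in\mathfrak l$ and $N\in\mathfrak n$.

Now suppose $B+N\in\mathcal P_e$, and put $D=B-B^*\in\mathfrak l$. By (21), $De=D^*e=-De$, so $D\in\mathfrak k_e$. Therefore

$$0=\operatorname{Tr}((B+N)D)=\operatorname{Tr}(BD)=-\tfrac12\operatorname{Tr}(DD^*).$$

So $B$ is self-adjoint, and $B+N$ has real eigenvalues. ∎

This completes the proof of Proposition 2, and with it that of Theorem 1.

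**Remark 2.** The map that assigns to $x=TT^T$ the automorphism $z\mapsto TzT^T$ is an admissible factor, since its operators $A_{x,h}$ lie in $\mathfrak t$. So factor directions exist on every homogeneous cone. The use of triangular factors in primal-dual methods on these cones goes back to [Chu09].

### 4.3 The $XS+SX$ equations for the matrix norm cone

Consider the cone of positive semidefinite matrices

$$x=\begin{pmatrix}tI_q&Z^T\\ Z&U\end{pmatrix},\qquad Z\in\mathbb R^{\ell\times q},\quad U=U^T\in\mathbb R^{\ell\times\ell}.$$

Setting $U=tI$ expresses the constraint $\|Z\|_2\le t$. The cone belongs to setting (H) with block sizes $q,1,\dots,1$, so its rank is $\ell+1$.

The maps $x\mapsto Wx+xW^T$ with

$$W=\begin{pmatrix}aI_q&0\\ B&M\end{pmatrix},\qquad M=M^T,$$

lie in $\mathfrak g$ and have real eigenvalues. They form an admissible subspace, on which $\chi=2a+2\operatorname{Tr}M$. If $s$ has the corresponding blocks $(\theta,Y,V)$, then (9) becomes

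$$t\theta+\operatorname{Tr}(ZY^T)=\tau,\qquad tY+VZ=0,\qquad UV+VU+ZY^T+YZ^T=2\tau I .$$

By Corollary 1, unscaled Newton steps on this fixed system give the iteration bound $O(\sqrt{\ell+1}\,\log(1/\varepsilon))$ for every $q$. Applying [Mon98] to the same constraint as a semidefinite program gives $O(\sqrt{\ell+q}\,\log(1/\varepsilon))$.

### 4.4 Optimality of the leading coefficient

**Proposition 3.** *Let $c_0<1/2$. There are semidefinite programs of order two, arbitrarily small $\gamma,\delta>0$, and points in $\mathcal N(\gamma)$ at which the full $XS+SX$ step with $\sigma=1-\delta/\sqrt2$ satisfies*

$$d(\hat x,\hat s)>c_0(\gamma^2+\delta^2)\mu .$$

**Proof:** Put

$$h=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad k=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x=I,\qquad s=I+\epsilon\Big(h+k-\frac12I\Big).$$

Choose $a_1,a_2$ to span $h^\perp$, and choose $b$ and $c$ so that $x$ and $s$ are feasible. Let $\sigma=1-\epsilon/2$ and $\gamma=d(x,s)$. Then $\mu=1$, $\gamma^2=3\epsilon^2/2$ and $\delta^2=\epsilon^2/2$.

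Use the Zhang direction with $p=\operatorname{diag}(1,\theta)$, where $\theta>0$ is fixed. The right side of (12) is $-\epsilon(h+k)$, and $R\Delta x=O(\epsilon^2)$ by Lemmas 1 and 2. Projecting onto $\mathbb Rh$ and $h^\perp$ gives

$$\Delta x=-\epsilon h+O(\epsilon^2),\qquad\Delta s=-\epsilon k+O(\epsilon^2).$$

The admissible subspace of this direction contains

$$A=Q_p^{-1}L(2\sqrt2\,\theta k)Q_p:\ Y\mapsto WY+YW^T,\qquad W=\begin{pmatrix}0&\theta^2\\1&0\end{pmatrix}.$$

Here $Ah=\sqrt2\,k$ and $AI=\sqrt2(1+\theta^2)k$. By (14), as $\epsilon\to0$,

$$d(\hat x,\hat s)\ge\frac{|\langle A\Delta x,\Delta s\rangle|}{\|A\hat x\|_{\hat x}}=\frac{\epsilon^2}{1+\theta^2}+O(\epsilon^3)=\frac{\gamma^2+\delta^2}{2(1+\theta^2)}\big(1+O(\epsilon)\big).$$

Taking first $\theta$ and then $\epsilon$ small gives the inequality. Finally, the change of variables $(x,s)\mapsto(Q_px,Q_p^{-1}s)$ preserves $d$ and $\mu$, and turns this direction into the $XS+SX$ direction of the transformed problem. ∎

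## 5 Conclusion

The square-root iteration bound for the Zhang family requires neither an associative representation of the Jordan algebra nor self-duality. It holds on every homogeneous cone, and more generally for every system (9) built from an admissible subspace. The same inequality (5) also covers the Monteiro–Tsuchiya family on all symmetric cones.

Our results concern feasible iterates in the neighborhoods $\mathcal N(\gamma)$, and we make no claim about wide neighborhoods. For the class of symmetric cones, the leading coefficient $1/2$ in (15) is optimal. For the class of homogeneous cones, the optimal coefficient lies between $1/2$ and $\sqrt{3/8}$, and we do not know its value.
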